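\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_N}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{A Greedy Proof of Optimality for Principal Component Analysis in Space Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) has a closed-form counterpart for spherical and hyperbolic data. Tabaghi, Khanzadeh, Wang, and Mirarab showed that, for suitable projection costs, eigenvectors of the second-moment matrix determine optimal affine subspaces, and that these subspaces are nested. Their hyperbolic theorem assumes that this matrix is diagonalizable in the Lorentzian sense. We give one short proof for both geometries. It selects normal vectors one at a time, each as cheaply as possible, and compares them with any competitor by counting dimensions. It uses no spectral theorem, matrix decomposition, or trace inequality. The diagonalizability assumption becomes a conclusion, repeated eigenvalues and singular matrices are allowed, and the equality case identifies every optimal subspace.
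\end{abstract}

\begin{IEEEkeywords}
principal component analysis, space forms, Lorentzian eigenvectors, greedy algorithms.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{itting} an affine subspace to a point cloud by least squares goes back to Pearson~\cite{pearson}. The solution, principal component analysis (PCA), has two convenient features: a single eigenequation serves every target dimension, and the optimal subspaces can be chosen to contain one another. For data on a curved manifold, neither feature is automatic.

Tabaghi \emph{et al.}~\cite{sfpca} recover both features in spherical and hyperbolic spaces by charging each point the squared sine, or hyperbolic sine, of its distance to the subspace. Their spherical result~\cite[Thm.~2]{sfpca} is a form of Fan's trace minimization principle~\cite{fan}. Their main result is the hyperbolic one~\cite[Thm.~4]{sfpca}. It states that, if the second-moment matrix is diagonalizable in the Lorentzian sense, then its negative eigenvector is an optimal base point, and its positive eigenvectors with the smallest eigenvalues are optimal normals.

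The hyperbolic case is harder because the inner product is indefinite. Unit vectors form an unbounded set, and self-adjoint operators need not be diagonalizable. The proof in~\cite{sfpca}, like the treatments of indefinite trace minimization in~\cite{foth,liangli}, starts from a diagonal or canonical form and estimates the cost in the resulting coordinates.

We reverse this order and begin by minimizing, one normal at a time. The observation that makes this possible is that \emph{a nonzero vector of zero cost is tangent to the manifold at a data point, and so has positive length}. It guarantees that each minimum is attained. A derivative then gives the eigenequation, and a dimension count gives global optimality.

Section~\ref{sec:revisit} recalls the Euclidean argument that we adapt. Section~\ref{sec:main} sets up the problem, reviews the known proofs, and states the theorem. The Appendix contains complete proofs, which use no result from the cited works.

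\subsection{Preliminaries and Notations}
Let the curvature be $C\in\{1,-1\}$; Remark~\ref{rem:scale} covers other nonzero values. On $\R^{D+1}$, with coordinates indexed from $0$, put
\[
[x,y]=x^\top Jy,\qquad J=\mathrm{diag}(C,1,\ldots,1).
\]
Orthogonality and the symbol $\perp$ refer to this form on the whole of $\R^{D+1}$. A \emph{unit vector} satisfies $[h,h]=+1$, and an \emph{orthonormal} family consists of mutually orthogonal unit vectors.

For $C=1$, the manifold $\M$ is the sphere $\mathbb{S}^D=\{x:[x,x]=1\}$, with $\cos d(x,y)=[x,y]$. For $C=-1$, it is the hyperbolic space $\mathbb{H}^D=\{x:[x,x]=-1,\ x_0>0\}$, with $\cosh d(x,y)=-[x,y]$. In both cases $T_p\M=p^\perp$. We recall that the metric is Riemannian.

\begin{claim}\label{cl:pos}
For every $p\in\M$, the form $[\cdot,\cdot]$ is positive definite on $p^\perp$.
\end{claim}

We write $[N]=\{1,\ldots,N\}$, and $\E$ for the average over $n\in[N]$. The data $\X$ are arbitrary points $x_1,\ldots,x_N\in\M$, where $N\ge1$.

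\section{Greedy Euclidean PCA --- Revisited}\label{sec:revisit}
For centered Euclidean data, one can select principal directions successively: each maximizes the projected variance among unit vectors orthogonal to its predecessors. That successive extrema are eigenvectors is the classical proof of the principal axis theorem~\cite[Ch.~I]{courant}. That they span optimal subspaces follows from a dimension count, as presented by Blum \emph{et al.}~\cite[Ch.~3]{bhk}. Any $k$-dimensional competitor contains a unit vector orthogonal to the first $k-1$ selected directions. This vector was available at step $k$, so it is no better than the selected one, and induction handles the rest of the competitor.

In $\mathbb{H}^D$, the first maximization already fails. If $u$ is a unit tangent at $x_1$, then $h=\sinh(t)x_1+\cosh(t)u$ is a unit vector, and $[x_1,h]^2=\sinh^2(t)$ is unbounded. The dimension count, however, needs a positive definite form only \emph{inside the competitor}. By Claim~\ref{cl:pos}, the normal space of an affine subspace always has this property. We therefore apply the argument to normal spaces, with minima in place of maxima.

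\section{Spherical and Hyperbolic PCA}\label{sec:main}
\subsection{Eigenequation of the second-moment matrix}
Let $C_x=\E(x_nx_n^\top)$ and $A=C_xJ$. The bilinear form $[Au,v]=\E([x_n,u][x_n,v])$ is symmetric. We denote its quadratic form by
\[
Q(h)=[Ah,h]=\E\big([x_n,h]^2\big)\ge0 .
\]
The following terminology is from~\cite{sfpca}. On the sphere it describes ordinary eigenvectors.

\begin{definition}
A vector $v$ with $[v,v]\ne0$ is a $J$-eigenvector of $C_x$, with $J$-eigenvalue $\lambda$, if $Av=\mathrm{sgn}([v,v])\lambda v$. It is called positive or negative according to the sign of $[v,v]$.
\end{definition}

\subsection{Affine subspaces and the projection distance}
A base point $p\in\M$ and a $K$-dimensional subspace $H\subseteq T_p\M$ determine the \emph{normal space} $W=T_p\M\cap H^\perp$, of dimension $K'=D-K$, and the $K$-dimensional \emph{affine subspace}
\[
\M_H=\M\cap(\R p\oplus H)=\M\cap W^\perp .
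\]
With $f=\sin^2$ on $\mathbb{S}^D$ and $f=\sinh^2$ on $\mathbb{H}^D$, its cost is
\[
\cost(\M_H|\X)=\E\Big(f\big(\min_{z\in\M_H}d(x_n,z)\big)\Big).
\]
The next formula is due to~\cite{sfpca}; we include a direct proof.

\begin{proposition}\label{prop:cost}
For every orthonormal basis $h'_1,\ldots,h'_{K'}$ of $W$, we have $\cost(\M_H|\X)=\sum_{k\in[K']}Q(h'_k)$.
\end{proposition}

Finding the best affine subspace is thus the following task.

\begin{problem}\label{prob}
Given $0\le K'\le D$, minimize $\sum_{k\in[K']}Q(h'_k)$ over all $p\in\M$ and all orthonormal $h'_1,\ldots,h'_{K'}\in T_p\M$.
\end{problem}

\subsection{Minimum distortion subspaces}
\subsubsection{Review of existing work}
In the hyperbolic case, Tabaghi \emph{et al.} factor $C_x=V\Lambda V^\top$ with $V^\top JV=J$. They derive this factorization for $J$-diagonalizable matrices whose eigenvalues have distinct absolute values~\cite[Prop.~7]{sfpca}. They then write the cost as a trace, parameterize the transformed normals, argue that the time coordinates vanish at a minimum, and apply von Neumann's trace inequality.

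Problem~\ref{prob} is also an instance of trace minimization for the semidefinite pencil $JC_xJ-\lambda J$. Kova\v{c}-Striko and Veseli\'c~\cite{ksv} and Liang \emph{et al.}~\cite{llb} develop this theory, and Liang and Li~\cite{liangli} extend it using canonical forms, a hyperbolic polar decomposition, and Birkhoff's theorem. These results are much more general than ours, and they allow Jordan blocks and unattained infima.

The most elementary treatment we know is that of Foth~\cite[Sec.~2]{foth}. He assumes that the matrix is diagonalized by a $J$-unitary matrix and that its eigenvalues of positive and negative type are separated. In those coordinates he characterizes the eigenvalues as successive minima of a Rayleigh quotient. He then states the analogue of Fan's principle, omitting its proof as standard~\cite[Prop.~2.4]{foth}. To solve Problem~\ref{prob} by this route, one must supply the diagonalization, check the separation, prove the Rayleigh characterization, and deduce the inequality. In our proof the successive minima are the definition, so only their attainment precedes the inequality.

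Removing one dimension at a time is the idea behind the nested spheres of Jung \emph{et al.}~\cite{jung}. Kume \emph{et al.}~\cite{kume} carry it to all constant curvatures. In the totally geodesic case they fit each section by an eigenproblem, with the criterion $Q$. We thus claim neither the construction below nor the classical arguments of Section~\ref{sec:revisit} as new. Our contribution is to show that, with the attainment observation, they prove the whole theorem.

\subsubsection{A greedy choice of normals}
\begin{definition}\label{def:greedy}
Given $v_1,\ldots,v_{k-1}$, let $V_k=\{v_1,\ldots,v_{k-1}\}^\perp$, where $V_1=\R^{D+1}$. We call $v_1,\ldots,v_D$ greedy normals if each $v_k$ minimizes $Q$ over the unit vectors of $V_k$. We put $\lambda_k=Q(v_k)$.
\end{definition}

Since the spaces $V_k$ decrease, we have $0\le\lambda_1\le\cdots\le\lambda_D$.

\begin{theorem}\label{thm:main}
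For any $x_1,\ldots,x_N\in\M$, the following hold.
\begin{enumerate}
\item[(a)] Greedy normals $v_1,\ldots,v_D$ exist, and there is a point $v_{D+1}\in\M$ orthogonal to all of them.
\item[(b)] Any such $v_1,\ldots,v_{D+1}$ form a basis of $J$-eigenvectors of $C_x$, with $J$-eigenvalues $\lambda_k=Q(v_k)$. On $\mathbb{S}^D$, $v_{D+1}$ is a leading eigenvector. On $\mathbb{H}^D$, it is the only negative $J$-eigenvector, up to scale.
\item[(c)] Every affine subspace of dimension $K=D-K'$ satisfies
\[
\cost(\M_H|\X)\ge\lambda_1+\cdots+\lambda_{K'} .
\]
Equality holds if and only if its normal space has an orthonormal basis with $Ah'_k=\lambda_kh'_k$ for all $k\in[K']$.
\end{enumerate}
In particular, $p=v_{D+1}$ and $h'_k=v_k$ solve Problem~\ref{prob}, with $H=\spn\{v_{K'+1},\ldots,v_D\}$.
\end{theorem}

This contains Theorems~2 and~4 of~\cite{sfpca}, without the diagonalizability hypothesis of the latter. The condition in (c) accepts any orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_{K'}$, however they were computed. We also recover the consistent centroid and nested optimality that make a cost \emph{proper} in the sense of~\cite{sfpca}.

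\begin{corollary}\label{cor:proper}
The optimal affine subspaces $\M\cap V_{D-K+1}$, for $K=0,\ldots,D$, form an increasing chain and contain $v_{D+1}$. On $\mathbb{H}^D$, every optimal affine subspace contains $v_{D+1}$. In either geometry, if $K'\ge1$ and $\lambda_{K'}<\lambda_{K'+1}$, then the optimal subspace of dimension $D-K'$ is unique.
\end{corollary}

\begin{remark}
Tabaghi \emph{et al.} conjecture that symmetry suffices for the $J$-diagonalizability of $C_x$, even with repeated eigenvalues. Part (b) confirms that every second-moment matrix of hyperbolic points is $J$-diagonalizable. The position of the data matters, though. If $z\ne0$ and $[z,z]=0$, then $zz^\top$ is symmetric and positive semidefinite, but $zz^\top J$ is nonzero with square zero.
\end{remark}

\begin{remark}\label{rem:scale}
For any curvature $C\ne0$, the model in~\cite{sfpca} has $[x,x]=C^{-1}$, normals with $[h',h']=|C|$, and distortion $f(|C|^{1/2}d)$. Replacing $x$ by $|C|^{1/2}x$ and $h'$ by $|C|^{-1/2}h'$ gives our normalization. This preserves the cost and multiplies $C_x$ by $|C|$, so the theorem holds with rescaled eigenvectors.
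\end{remark}

\section*{Appendix}
\setcounter{subsubsection}{0}

\subsubsection{Claim~\ref{cl:pos}}
Only $C=-1$ needs an argument. Write $p=(p_0,\bar p)$, and let $h=(h_0,\bar h)\in p^\perp$ be nonzero. Then $p_0h_0=\bar p^\top\bar h$, so $\bar h\ne0$. Since $\|\bar p\|_2<p_0$, the Cauchy--Schwarz inequality gives $|h_0|<\|\bar h\|_2$. \hfill$\square$

\subsubsection{Proposition~\ref{prop:cost}}
For $x\in\M$, put
\[
s=\sum_{k\in[K']}[x,h'_k]^2,\qquad y=x-\sum_{k\in[K']}[x,h'_k]h'_k\in W^\perp .
\]
Then $[y,y]=C-s=Cr^2$, where $r=\sqrt{1-Cs}$. Hence $y=rq$ for some $q\in\M_H$. (On $\mathbb{H}^D$, $y/r$ lies on the upper sheet because $[y,p]=[x,p]<0$. On $\mathbb{S}^D$, if $r=0$ then $y=0$, and we take $q=p$.)

For $z\in\M_H$ we have $[x,z]=r[q,z]$. This reads $\cos d(x,z)=r\cos d(q,z)$ on $\mathbb{S}^D$, and $\cosh d(x,z)=r\cosh d(q,z)$ on $\mathbb{H}^D$. In both cases $z=q$ minimizes $d(x,z)$, and $f(d(x,q))=C(1-r^2)=s$. Now average over the data. \hfill$\square$

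\subsubsection{Theorem~\ref{thm:main}}
\emph{(a) The minima are attained.} Let $k\le D$, and suppose that $v_1,\ldots,v_{k-1}$ have been chosen. Since $\dim V_k\ge2$, the space $V_k\cap x_1^\perp$ is nonzero, so $V_k$ contains unit vectors by Claim~\ref{cl:pos}. If $Q$ is positive definite on $V_k$, its sublevel sets there are compact, and it attains a minimum on the closed set of unit vectors. Otherwise $Q(h)=0$ for some nonzero $h\in V_k$. Then $[x_1,h]=0$, so by Claim~\ref{cl:pos} a multiple of $h$ is a unit vector. It is a minimizer because $Q\ge0$.

Let $v_{D+1}$ span the line $V_{D+1}$. As $v_1,\ldots,v_D$ are orthonormal, it completes them to a basis. The Gram determinant of this basis is $[v_{D+1},v_{D+1}]$, and it has the sign of $\det J=C$. We can therefore scale $v_{D+1}$ to lie in $\M$.

\smallskip
\emph{(b) The minimizers are eigenvectors.} Let $k<j\le D+1$. For small $|t|$, the vector $h=v_k+tv_j\in V_k$ has $[h,h]>0$. The minimality of $v_k$ gives
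\[
0\le Q(h)-\lambda_k[h,h]=2t\,[Av_k,v_j]+O(t^2),
\]
so $[Av_k,v_j]=0$. By symmetry this holds for all $j\ne k$. Thus each $Av_k$ is a multiple of $v_k$, with coefficient $Q(v_k)/[v_k,v_k]$. This is the $J$-eigenequation.

On $\mathbb{S}^D$, $v_{D+1}$ is a unit vector of $V_D$, so $\lambda_{D+1}\ge\lambda_D$. On $\mathbb{H}^D$, $\lambda_{D+1}=\E(\cosh^2d(x_n,v_{D+1}))>0$. Hence $-\lambda_{D+1}$ is a simple eigenvalue of $A$, and all other eigenspaces lie in $\spn\{v_1,\ldots,v_D\}$, where $[\cdot,\cdot]$ is positive definite.

\smallskip
\emph{(c) No competitor does better.} Fix any $p\in\M$. For a subspace $W\subseteq T_p\M$, let $c(W)$ be the cost of $\M\cap W^\perp$. We use induction on $m=\dim W$; the case $m=0$ is trivial. For $m\ge1$, the $m-1$ linear equations defining $V_m$ have a nonzero solution $h\in W$, which we scale to a unit vector by Claim~\ref{cl:pos}. Then $Q(h)\ge\lambda_m$ by Definition~\ref{def:greedy}. Proposition~\ref{prop:cost} and the induction hypothesis give
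\[
c(W)=c(W\cap h^\perp)+Q(h)\ge(\lambda_1+\cdots+\lambda_{m-1})+\lambda_m .
\]

If equality holds, then $W\cap h^\perp$ has the required basis by induction, and $Q(h)=\lambda_m$. So $h$ is a valid choice for the $m$-th greedy normal. Completing that choice as in (a) and applying (b) gives $Ah=\lambda_mh$, and we append $h$ to the basis. Conversely, a basis as in the statement has $Q(h'_k)=[Ah'_k,h'_k]=\lambda_k$, which gives equality. \hfill$\square$

\subsubsection{Corollary~\ref{cor:proper}}
The solution in Theorem~\ref{thm:main} is $\M\cap V_{K'+1}$, and $v_{D+1}\in V_{D+1}\subset\cdots\subset V_1$. Now take any optimal subspace, with normals $h'_k$ as in part (c). By part (b), $h'_k$ is a combination of those $v_j$ that satisfy $Av_j=\lambda_kv_j$. On $\mathbb{H}^D$ this excludes $j=D+1$, so $v_{D+1}$ is orthogonal to every normal and lies in the subspace. In either geometry, $\lambda_{K'}<\lambda_{K'+1}$ excludes every $j>K'$, so the normal space is $\spn\{v_1,\ldots,v_{K'}\}$. \hfill$\square$

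\end{document}
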